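# Bandit Smooth Convex Optimization: Fixed Weights Cannot Improve the Bias-Variance Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard approach to bandit convex optimization feeds one-point gradient estimates to dual averaging with a self-concordant barrier. With constant weights, its regret on smooth losses is $\widetilde O(T^{2/3})$. Dekel, Eldan and Koren proposed non-constant weights and claimed $\widetilde O(T^{5/8})$. An oracle lower bound of Hu et al. invalidates their analysis, but does not determine what the algorithm itself can achieve. We prove that, for every convex body and every self-concordant barrier, all weights and perturbation radii fixed in advance incur regret $\Omega(T^{2/3})$ against an oblivious adversary. The weights may be signed, matrix-valued and arbitrarily large. On the Euclidean ball with its logarithmic barrier, and for $T$ large in terms of the dimension $d$, we prove $\Omega((dT)^{2/3})$ for smooth losses and $\Omega(\sqrt d\,T^{3/4})$ for Lipschitz losses. Constant weights match these rates up to logarithmic factors. The parameters proposed for $T^{5/8}$ incur regret $\Omega(T^{3/4})$ on a fixed quadratic.

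## 1 Introduction

In bandit convex optimization, an adversary fixes convex losses $f_1,\dots,f_T$ on a convex body $K\subset\mathbb R^d$. On round $t$, a learner plays $y_t\in K$ and sees only the number $f_t(y_t)$. The learner's regret is its expected total loss minus that of the best fixed point.

The simplest algorithms estimate the gradient from one randomly perturbed evaluation and pass the estimate to a first-order method. This gives regret $O(T^{3/4})$ for Lipschitz losses (Flaxman et al. [6]) and $\widetilde O(T^{2/3})$ for smooth losses (Saha and Tewari [13], building on [1]). Other methods achieve $\widetilde O(\sqrt T)$ [4], most recently with a dimension factor of $d^{3/2}$ [3]. Rajaraman and Han [12] show that $\sqrt d\,T^{3/4}$ is optimal among all algorithms for noisy Lipschitz losses when $d^2\lesssim T\lesssim d^{10/3}$, but no such bound can hold for fixed $d$ and large $T$.

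Dekel, Eldan and Koren [5] tried to improve the simple approach by giving the estimate from round $s$ a weight $\alpha_{s,t}$ in the update on round $t$. They claimed regret $\widetilde O(T^{5/8})$ for weights that average over a window. Yang and Mohri [15] added a prediction that is linear in past estimates, which amounts to another choice of weights. They claimed $\widetilde O(T^{8/13})$ for smooth losses and $\widetilde O(T^{11/16})$ for Lipschitz losses.

The closest work to ours is that of Hu et al. [8]. They replace the estimator by an adversarial oracle that obeys the same bias and variance bounds, prove an $\Omega(T^{2/3})$ lower bound, and point out that it invalidates the claim of [5]. They also note that their oracle does not capture the full strength of the real estimator. Their result therefore leaves open whether the obstacle lies in the algorithms or only in their analysis.

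This distinction matters. The real estimate reveals the observed loss through its length, so information theory alone cannot give a lower bound beyond $\widetilde O(\sqrt T)$. Moreover, fixed weights can exploit this information: we give an example in which they learn with an arbitrarily small perturbation, while the corresponding oracle forces linear regret.

We show that the obstacle nevertheless lies in the algorithm. No fixed weights improve the $T^{2/3}$ rate, on any body and with any barrier. On the ball, for large $T$, they also fail to improve the power of $d$ or the $T^{3/4}$ rate for Lipschitz losses.

The main idea is to summarize the weights by one number, the effective dimension $\mathcal D$ of the weight matrix. Roughly, it counts the linear measurements of the estimates to which the iterates respond. Each measurement costs constant regret on a quadratic, and $\mathcal D$ measurements extract only $O(\mathcal D)$ samples' worth of information from the lengths. The difficulty is that the iterates feed back into later estimates, and large weights make this feedback unstable. We handle it by integrating by parts in the joint law of all $T$ estimates, along directions that barely move the iterates.

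## 2 Preliminaries

### 2.1 Smooth Bandit Convex Optimization

Let $K$ have diameter $D$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Let $\mathcal F_H$ be the set of convex, 1-Lipschitz functions $K\to[0,1]$ with $H$-Lipschitz gradient. The class $\mathcal F_\infty$ has no smoothness requirement. The worst-case regret of an algorithm is

$$\mathcal R_H(T)=\sup_{f_1,\dots,f_T\in\mathcal F_H}\Big\{\mathbb E\sum_{t=1}^T f_t(y_t)-\min_{x\in K}\sum_{t=1}^T f_t(x)\Big\}.$$

If the losses are drawn at random from $\mathcal F_H$, independently of the learner, then $\mathcal R_H(T)\ge\mathbb E\sum_t(f_t(y_t)-f_t(x))$ for every fixed $x\in K$. We write $\mathbb E_t$ for expectation given rounds $1,\dots,t-1$.

### 2.2 Self-Concordant Barriers

A convex $C^3$ function $R$ on $\operatorname{int}K$ is a $\vartheta$-self-concordant barrier if it tends to infinity at $\partial K$ and satisfies

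$$|\nabla^3R(x)[h,h,h]|\le2\|h\|_x^3,\qquad|\nabla R(x)\cdot h|\le\sqrt\vartheta\,\|h\|_x,$$

where $\|h\|_x^2=h^{\mathsf T}\nabla^2R(x)h$. We translate $K$ so that $R$ is minimized at $0$. The map $\nabla R$ is a diffeomorphism onto $\mathbb R^d$. Let $x(z)$ be its inverse and let $A(z)=\nabla^2R(x(z))^{-1/2}$, so that $\nabla x(z)=A(z)^2$.

**Theorem 1** (Nesterov [11, Theorems 4.1.5, 4.1.6, 4.1.13, 4.2.6]).

1. *If $\|h\|_x\le1$, then $x+h\in K$.*
2. *If $\|h\|_x<1$, then $(1-\|h\|_x)^2\nabla^2R(x)\preceq\nabla^2R(x+h)\preceq(1-\|h\|_x)^{-2}\nabla^2R(x)$.*
3. *If $\lambda=|A(z)(z'-z)|\le\frac12$, then $\|x(z')-x(z)\|_{x(z)}\le2\lambda$.*
4. *Every $x\in K$ satisfies $\|x\|_0\le\vartheta+2\sqrt\vartheta$.*

By *the standard ball* we mean the unit ball with $R(x)=-\log(1-|x|^2)$, for which $\vartheta=1$. Positive constants $c,C$ depend only on $K$ and $\vartheta$, while $c_0,C_0$ are universal. All four may change from line to line.

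**Lemma 2.** *There is $r>0$, depending only on $K$ and $\vartheta$, such that $\{|x|\le r\}\subset\operatorname{int}K$ and:*

1. *$\|A(z)\|\le D$ and $\|\partial_iA(z)\,A(z)^{-1}\|\le C$ for all $z$ and $i$.*
2. *If $|x(z)|\le r$, then $\|A(z)^{-1}\|\le C$ and $|z|\le C|x(z)|$.*
3. *For $\delta\in(0,1]$ and $u$ uniform on the unit sphere, $\mathbb E|x(z)+\delta A(z)u|\ge\max\{|x(z)|,c\delta\}$.*

*On the standard ball, one can take $r=1/2$ and $c=1/3$.*

### 2.3 Dual Averaging with Weights

We study the algorithm of [5], extended to allow matrix weights and time-varying radii.

> **Algorithm 1: Weighted dual averaging**
>
> **Parameters, fixed before the game:** barrier $R$, radii $\delta_t\in(0,1]$, weights $\alpha_{s,t}\in\mathbb R^{d\times d}$.
>
> Set $x_1=\arg\min R$. For $t=1,\dots,T$:
> 1. Set $A_t=\nabla^2R(x_t)^{-1/2}$ and draw a uniformly random unit vector $u_t$.
> 2. Play $y_t=x_t+\delta_tA_tu_t$ and set $\hat g_t=(d/\delta_t)f_t(y_t)A_t^{-1}u_t$.
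> 3. Set $x_{t+1}=\arg\min_x\{x\cdot\sum_{s\le t}\alpha_{s,t}\hat g_s+R(x)\}$.

**Theorem 3** (Saha and Tewari [13]; see also [9]). *If $\alpha_{s,t}=\eta I$, $\delta_t=\delta$ and $4\eta d\le\delta$, then*

$$\mathcal R_H(T)=O\Big(\min\{HD^2\delta^2,D\delta\}\,T+\frac{\vartheta\log T}\eta+\frac{d^2\eta T}{\delta^2}\Big).$$

## 3 Main Results

Put $G_t=f_t(y_t)A_t^{-1}u_t$ and $z_t=\nabla R(x_t)$, and stack these into $G,z\in\mathbb R^{dT}$. The update says that $z=WG$, where $W$ has the $d\times d$ blocks $W_{ts}=-(d/\delta_s)\alpha_{s,t-1}$ for $s<t$, and zero blocks elsewhere. Define

$$\mathcal D=\operatorname{tr}\big(W^{\mathsf T}W(I+W^{\mathsf T}W)^{-1}\big),\qquad N=\mathcal D+\sum_{t=1}^T\delta_t^2 .$$

Our first theorem is a tradeoff, in terms of $N$, that every choice of parameters obeys.

**Theorem 4.** *For every convex body $K$, every $\vartheta$-self-concordant barrier, all radii and weights, and every $H\in(0,1]$, Algorithm 1 satisfies*

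$$\mathcal R_H(T)\ge c\,\big(HN+T\min\{H,N^{-1/2}\}\big).$$

*In particular, $\mathcal R_H(T)\ge cH^{1/3}T^{2/3}$ whenever $T^{-1/2}\le H\le1$.*

On the ball we also determine the dependence on the dimension and treat non-smooth losses.

**Theorem 5.** *For every $d$ there is $T_0(d)$ such that, on the standard ball, for all $T\ge T_0(d)$ and all radii and weights, Algorithm 1 satisfies*

$$\mathcal R_1(T)\ge c_0(dT)^{2/3},\qquad\mathcal R_\infty(T)\ge c_0\sqrt d\,T^{3/4}.$$

By Theorem 3, constant weights attain these two bounds within factors of order $(\log T)^{1/3}$ and $(\log T)^{1/4}$. The parameters recommended in [5, Theorem 9] are polynomially worse than constant weights.

**Theorem 6.** *Fix any body and barrier. Let $\alpha_{s,t}=\eta\min\{1,\frac{t-s+1}{k+1}\}I$ and $\delta_t=\delta$, where*

$$\delta=d^{1/4}T^{-3/16},\qquad\eta=d^{-1/2}T^{-5/8},\qquad k=\lceil d^{1/2}T^{1/8}\rceil.$$

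*There is a quadratic $f\in\mathcal F_1$ such that, for all large $T$, the regret against $f_1=\dots=f_T=f$ is at least $cT^{3/4}$.*

The faulty step in [5] comes just after its Eq. (16). There, $\hat g_{t-i}$ is replaced by its conditional mean inside an inner product with $x_t$, although $x_t$ depends on $\hat g_{t-i}$.

The next example shows why a lower bound for gradient oracles does not automatically apply to Algorithm 1.

**Proposition 7.** *On the standard ball with $d=1$, let $f_t(y)=\xi_t+\theta y$, where $|\theta|\le1/8$ and the $\xi_t$ are i.i.d. in $[3/8,5/8]$. For every constant radius $\delta\in(0,1]$, there are real weights, depending only on $\delta$ and $T$, whose expected regret is at most $C_0T^{2/3}$.*

Here $\hat g_t$ has variance at least $c_0\delta^{-2}$. An oracle returning $\theta+\mathcal N(0,\delta^{-2})$ forces linear regret when $\delta=T^{-1/2}$, because the total Kullback–Leibler divergence between $\theta=\pm1/8$ is then $1/32$.

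Our lower bounds do not cover weights or radii that depend on the observations, or other estimators.

## 4 Analysis

We describe the hard losses, state three lemmas, and deduce Theorems 4 and 5. All remaining proofs are in Appendix A.

Let $\xi_1,\dots,\xi_T$ be independent, with density $q(\xi)$ proportional to $\exp\big(-1/((\xi-\frac38)(\frac58-\xi))\big)$ on $(\frac38,\frac58)$ and zero elsewhere. All derivatives of $q$ vanish wherever $q$ does, and $\int(q^{(m)})^2/q<\infty$ for every $m$. An *additive instance* has losses $f_t=\xi_t+F$, where $F\in C^1(\mathbb R^d)$ satisfies $|F|\le1/8$ and $|\nabla F|\le1$ on $K$.

Fix a smooth function $\kappa$, compactly supported in $(\frac7{16},\frac9{16})$, such that

$$\mathbb E\,\kappa(\xi)=1,\qquad\mathbb E[\kappa(\xi)\xi^j]=0\quad\text{for }j=1,3,5,7.\tag{1}$$

It exists because $1,\xi,\xi^3,\xi^5,\xi^7$ are linearly independent on that interval.

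Let $\omega$ be a fixed smooth function that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[1,\infty)$, and put $\psi(y)=\omega(|y|^2/r^2)\,y$. Choose $\Lambda\ge1/r$ so that the value, gradient and Hessian of $y\mapsto\|\kappa\|_\infty\,\theta\cdot\psi(y)$ have norm at most $\Lambda|\theta|$. This constant depends only on $r$, so it is universal on the standard ball. For $\theta\in\mathbb R^d$ with $|\theta|\le\epsilon$, and a set of rounds $S$, we use the two families

$$f_t(y)=\xi_t+\Lambda\epsilon|y|^2+\theta\cdot\psi(y),\tag{2}$$

$$f_t(y)=\xi_t+\mathbf 1\{t\in S\}\big(\Lambda\epsilon|y|^2+\kappa(\xi_t)\,\theta\cdot\psi(y)\big).\tag{3}$$

For (2) we set $S=\{1,\dots,T\}$. Quadratics with a localized tilt are standard hard instances [14], and this radial cutoff appears in [16].

If $\epsilon\le cH$ and $H\le1$, both families lie in $\mathcal F_H$, and (2) is additive. On rounds in $S$, the mean loss is $\Lambda\epsilon$-strongly convex and is minimized at $-\theta/(2\Lambda\epsilon)$. Put $\phi=|S|^{-1}\sum_{t\in S}x_t$. Since $\mathbb E_ty_t=x_t$, Jensen's inequality gives

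$$\mathcal R_H(T)\ge\frac{\Lambda\epsilon|S|}2\Big|\mathbb E_\theta\phi+\frac\theta{2\Lambda\epsilon}\Big|^2.\tag{4}$$

Thus low regret requires $\mathbb E_\theta\phi$ to respond strongly to $\theta$.

### 4.1 Proof of Theorem 4

The first lemma says that a large $N$ prevents the algorithm from staying near the origin. The second says that a small $N$ prevents it from responding to $\theta$.

**Lemma 8.** *On every additive instance, $N\le C\,\mathbb E\sum_t|y_t|^2$.*

**Lemma 9.** *For the family (2) with $\epsilon\le c$, the first coordinate of $\phi$ satisfies $|\partial_{\theta_1}\mathbb E_\theta\phi_1|\le C\sqrt N$.*

*Proof of Theorem 4.* Lemma 8 with $F(y)=cH|y|^2$ gives $\mathcal R_H(T)\ge cHN$.

Next use (2) with $\epsilon=c\min\{H,N^{-1/2}\}$ and $\theta=\pm\epsilon e_1$. If $c$ is small enough, Lemma 9 shows that the two values of $\mathbb E_\theta\phi_1$ differ by at most $1/(2\Lambda)$. The first coordinates of the two minimizers differ by $1/\Lambda$. For one of the signs, (4) therefore gives $\mathcal R_H(T)\ge\epsilon T/(32\Lambda)$.

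The last claim follows from $HN+TN^{-1/2}\ge H^{1/3}T^{2/3}$, together with $HT\ge H^{1/3}T^{2/3}$ for $H\ge T^{-1/2}$. ∎

### 4.2 Proof of Theorem 5

The contribution of $\mathcal D$ to Lemma 9 accounts for information carried by the lengths of the estimates. The family (3) suppresses it. By (1), the mean loss responds to $\theta$, while its even moments up to order eight do not, to first order. Hiding an absolute value by matching moments is an idea of Lepski, Nemirovski and Spokoiny [10]. Here it works on rounds that have little individual influence on the iterates.

To measure this influence, define

$$P=W^{\mathsf T}W(I+W^{\mathsf T}W)^{-1},\qquad M=W(I-P),\qquad\gamma_t=\operatorname{tr}P_{tt}.$$

The $\gamma_t$ are block versions of ridge leverage scores [2]. Direct calculation gives

$$P^2+M^{\mathsf T}M=P,\qquad\|P\|_F^2+\|M\|_F^2=\sum_t\gamma_t=\mathcal D.\tag{5}$$

**Lemma 10.** *On the standard ball, consider (3) with $\epsilon\le c_0$. If $\gamma_t\le\gamma\le1/2$ for all $t\in S$, then*

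$$|\operatorname{div}_\theta\mathbb E_\theta\phi|\le C_0\Big(\sum_{t\in S}(\delta_t+\epsilon)^2\Big)^{1/2}+CT\gamma^5 .$$

*Proof of Theorem 5.* Let $\varrho$ be $\mathcal R_1(T)/T$ in the smooth case and $\mathcal R_\infty(T)/T$ in the Lipschitz case. We may assume that $T\ge d^2$ and $\varrho\le\sqrt d\,T^{-1/4}$.

Theorem 4 gives $\sum_t\gamma_t\le C\varrho T$. By Lemma 2, the loss $|y|^2/2$ gives $\sum_t\delta_t^2\le18\mathcal R_1(T)$, and the loss $|y|$ gives $\sum_t\delta_t\le3\mathcal R_\infty(T)$. Markov's inequality yields a set $S$ of at least $T/2$ rounds on which

$$\gamma_t\le\gamma:=C\varrho,\qquad\delta_t\le\bar\delta:=\begin{cases}\sqrt{72\varrho}&\text{in the smooth case,}\\12\varrho&\text{in the Lipschitz case.}\end{cases}$$

Use (3) with $\epsilon=64\Lambda\varrho$. For $T\ge T_0(d)$, the losses lie in $\mathcal F_1$, Lemma 10 applies, and its last term is at most $CT^{-1/4}\le1$.

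By (4), $\mathbb E_\theta\phi$ is within $1/(4\Lambda)$ of $-\theta/(2\Lambda\epsilon)$. Hence $(\theta/\epsilon)\cdot\mathbb E_\theta\phi\le-1/(4\Lambda)$ on the sphere $|\theta|=\epsilon$. The divergence theorem on the ball $|\theta|\le\epsilon$ now gives

$$\frac d{4\Lambda\epsilon}\le C_0\sqrt T(\bar\delta+\epsilon)+1 .$$

The left side exceeds $2$ for large $T$, and $\epsilon\le C_0\bar\delta$. Thus $d\le C_0\varrho\bar\delta\sqrt T$. Substituting the two values of $\bar\delta$ proves both bounds. ∎

## References

[1] J. Abernethy, E. Hazan and A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. COLT, 2008.

[2] A. El Alaoui and M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. NIPS, 2015.

[3] A. Bakhtiari, K. Jamieson, T. Lattimore and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

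[4] S. Bubeck, Y. T. Lee and R. Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.

[5] O. Dekel, R. Eldan and T. Koren. Bandit smooth convex optimization: Improving the bias-variance tradeoff. NIPS, 2015.

[6] A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. SODA, 2005.

[7] R. Gill and B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. Bernoulli, 1995.

[8] X. Hu, Prashanth L.A., A. György and Cs. Szepesvári. (Bandit) convex optimization with biased noisy gradient oracles. AISTATS, 2016; arXiv:1609.07087.

[9] T. Lattimore. Bandit convex optimisation. arXiv:2402.06535.

[10] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields, 1999.

[11] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

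[12] N. Rajaraman and Y. Han. The price of hidden curvature: Improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.

[13] A. Saha and A. Tewari. Improved regret guarantees for online smooth convex optimization with bandit feedback. AISTATS, 2011.

[14] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.

[15] S. Yang and M. Mohri. Optimistic bandit convex optimization. NIPS, 2016.

[16] H. Zhang et al. Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276, 2026.

## A Proofs

### A.1 Proof of Lemma 2

Theorem 1(1) gives $\|A\|\le D$. Put $B=A^{-1}$. Since $\|\partial_ix\|_x=|Ae_i|\le D$, Theorem 1(2) gives $\|A\,\partial_i(B^2)A\|\le2D$. In an eigenbasis of $B$ with eigenvalues $b_j$, the identity $\partial_i(B^2)=B\,\partial_iB+\partial_iB\,B$ yields

$$|(A\,\partial_iB)_{jl}|=\frac{|\partial_i(B^2)_{jl}|}{b_j(b_j+b_l)}\le\frac{2Db_l}{b_j+b_l}\le2D.$$

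As $\partial_iA\,A^{-1}=-A\,\partial_iB$, part 1 follows.

The body $K$ contains some ball, so Theorem 1(4) implies $\|h\|_0\le C|h|$ for all $h$. Choose $r$ so that $|h|\le r$ implies $\|h\|_0\le1/2$. Then $\nabla^2R\preceq CI$ on $\{|x|\le r\}$. Together with $\nabla R(0)=0$, this gives part 2.

Pairing $u$ with $-u$ gives $\mathbb E|x+\delta Au|\ge\max\{|x|,\delta/\|A^{-1}\|\}$. Part 3 follows by treating $|x|\le r$ and $|x|>r$ separately. On the standard ball, $\nabla^2R\preceq9I$ for $|x|\le1/2$. ∎

### A.2 Two Tools

**Martingale sums.** Let $(X_t^j)_t$, for $j=1,\dots,l$, be real martingale difference sequences with $\mathbb E_t(X_t^j)^2\le(\lambda_t^j)^2$ for deterministic $\lambda_t^j$. For deterministic coefficients,

$$\mathbb E\Big(\sum_{t_1<\dots<t_l}c_{t_1\dots t_l}\prod_jX^j_{t_j}\Big)^2\le\sum_{t_1<\dots<t_l}c_{t_1\dots t_l}^2\prod_j(\lambda^j_{t_j})^2.\tag{6}$$

Indeed, terms with different $t_l$ are orthogonal. Conditioning on the rounds before $t_l$ and inducting on $l$ proves the bound. We apply (6) to vectors coordinate by coordinate.

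**Integration by parts.** Suppose the losses are independent and $f_t(y)$ has a density $q_t(\cdot\mid y)$ supported in $[\frac14,\frac34]$. By polar coordinates, the conditional density of $G_t$ given the past, when $z_t=z$, is

$$p_t(G\mid z)=\frac{\det A}{|\mathbb S^{d-1}|\,|w|^{d-1}}\;q_t\big(|w|\;\big|\;y\big),\qquad w=AG,\quad y=x+\delta_tA\frac w{|w|},\tag{7}$$

where $x=x(z)$ and $A=A(z)$. The joint density $p=\prod_tp_t(G_t\mid z_t)$ has compact support, by induction on $t$.

On an additive instance, $q_t(\rho\mid y)=q(\rho-F(y))$, so $p_t$ is $C^1$. Define

$$a_t=\nabla_G\log p_t(G_t\mid z_t),\qquad b_t=\nabla_z\log p_t(G_t\mid z_t),\qquad\zeta_t=q'(\xi_t)/q(\xi_t).$$

By Lemma 2, the first derivatives of $x$, $A$, $\log\det A$ and $w$ in $(G,z)$ are at most $C$ on the support. For $w$, this uses $\partial_{z_i}w=(\partial_iA\,A^{-1})w$. Hence $|a_t|+|b_t|\le C(1+|\zeta_t|)$. Also, $\int\nabla_Gp_t\,dG=\int\nabla_zp_t\,dG=0$. So $a_t$ and $b_t$ are martingale differences with conditional second moments at most $C$.

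Since $\nabla\log p=a+W^{\mathsf T}b$, every vector field $V$ that is $C^1$ near the support of $p$ satisfies

$$\mathbb E\big[\operatorname{div}V+V\cdot(a+W^{\mathsf T}b)\big]=\int\operatorname{div}(pV)=0.\tag{8}$$

This is the identity behind inequalities of Cramér–Rao and van Trees type [7].

### A.3 Proof of Lemma 8

Let $\chi(z)=z/\sqrt{1+|z|^2}$, applied to each block of $WG$, and put $m=\mathbb E\sum_t|\chi(z_t)|^2$. The matrix $Q=WM^{\mathsf T}$ is symmetric, with $0\preceq Q\preceq I$ and $\operatorname{tr}Q=\mathcal D$.

Take $V=M^{\mathsf T}\chi(WG)$. Since $\nabla\chi\succeq(1-|\chi|^2)^{3/2}I\succeq(1-\frac32|\chi|^2)I$,

$$\mathbb E\operatorname{div}V=\mathbb E\sum_t\operatorname{tr}\big(Q_{tt}\nabla\chi(z_t)\big)\ge\mathcal D-\tfrac32dm.$$

On the other hand, (8), Cauchy–Schwarz and (6) give

$$\mathbb E\operatorname{div}V=-\mathbb E[\chi\cdot(Ma+Qb)]\le C\sqrt m\,(\|M\|_F+\|Q\|_F)\le C\sqrt{m\mathcal D}.$$

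Therefore $\mathcal D\le Cm$. Lemma 2 gives $|\chi(z_t)|\le C|x_t|$ and $|x_t|^2+\delta_t^2\le C\,\mathbb E_t|y_t|^2$, which completes the proof. ∎

### A.4 Proof of Lemma 9

As a function of $G$, the average $\phi_1$ does not depend on $\theta$. Differentiating (7) therefore gives

$$\partial_{\theta_1}\mathbb E_\theta\phi_1=-\mathbb E\Big[\phi_1\sum_t\psi_1(y_t)\zeta_t\Big].$$

The variable $\zeta_t$ is centered and independent of $u_t$ and the past. Also, $|\psi_1(y_t)-\psi_1(x_t)|\le C\delta_t$ and $|\phi_1|\le D$. By (6), replacing $y_t$ by $x_t$ changes the expectation by at most $C(\sum_t\delta_t^2)^{1/2}$. It remains to prove

$$\Big|\mathbb E\Big[\phi_1\sum_t\psi_1(x_t)\zeta_t\Big]\Big|\le C\sqrt{\mathcal D}.\tag{9}$$

Define $v(G,z)=\psi_1(x(z))\,G/|A(z)G|$. Then $v_t:=v(G_t,z_t)=\psi_1(x_t)A_t^{-1}u_t$ has conditional mean zero. Let $J_t$ and $J'_t$ be the Jacobians of $v$ in $G$ and in $z$, evaluated at $(G_t,z_t)$. Since $v$ vanishes unless $|x|\le r$, Lemma 2 bounds $v_t$, $J_t$ and $J_t'$ by $C$.

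In the coordinates $w=AG$, the field $v$ is radial with speed $\psi_1(x)$, and $y$ is constant along rays. Thus (7) gives

$$\operatorname{tr}J_t+a_t\cdot v_t=\frac{\operatorname{div}_G(p_tv)}{p_t}=\psi_1(x_t)\zeta_t .$$

Stack the $v_t$ into a vector $v$. Its total Jacobian in $G$ is $\operatorname{diag}(J_t)+\operatorname{diag}(J'_t)W$. Applying (8) to $V=\phi_1(I-P)v$, and using $W(I-P)=M$, we obtain

$$\mathbb E\Big[\phi_1\sum_t\psi_1(x_t)\zeta_t\Big]=\mathbb E[\phi_1(U-U')]-\mathbb E[\nabla_z\phi_1\cdot Mv],$$

where

$$U=\sum_t\operatorname{tr}\big(P_{tt}(J_t+v_ta_t^{\mathsf T})\big)+\sum_{s\ne t}a_s^{\mathsf T}P_{st}v_t,$$

$$U'=\sum_t\operatorname{tr}\big(M_{tt}(J'_t+v_tb_t^{\mathsf T})\big)+\sum_{s\ne t}b_s^{\mathsf T}M_{st}v_t .$$

The diagonal terms are martingale differences with bounded conditional second moments, because

$$\mathbb E_t[J_t+v_ta_t^{\mathsf T}]=\int\nabla_G(vp_t)\,dG=0,\qquad\mathbb E_t[J'_t+v_tb_t^{\mathsf T}]=\nabla_z\int vp_t\,dG=0 .$$

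Apply (6) separately to the diagonal terms, the terms with $s<t$, and the terms with $s>t$. This gives $\mathbb EU^2\le C\|P\|_F^2$ and $\mathbb E(U')^2\le C\|M\|_F^2$. It also gives $\mathbb E|Mv|^2\le C\|M\|_F^2$. Since $|\phi_1|+|\nabla_z\phi_1|\le C$, Eq. (5) proves (9). ∎

### A.5 Proof of Lemma 10

**Step 1: Splitting the derivative.** For $|\mu|\le c_0$, the map $\xi\mapsto\xi+\mu\kappa(\xi)$ is a diffeomorphism that is the identity outside $[\frac7{16},\frac9{16}]$. Let $q^\mu$ be the density of the image of $\xi$. It is smooth in $(\mu,\rho)$, positive on $(\frac38,\frac58)$, and equal to $q$ outside $[\frac7{16},\frac9{16}]$. Put $\dot q=\partial_\mu q^\mu|_{\mu=0}$. By (1),

$$\int\rho^j\dot q(\rho)\,d\rho=0\qquad\text{for }j=0,2,4,6,8.\tag{10}$$

For $t\in S$ we have $q_t(\rho\mid y)=q^{\theta\cdot\psi(y)}(\rho-\Lambda\epsilon|y|^2)$. Write

$$\nabla_\theta q_t(\rho\mid y_t)=\psi(x_t)\dot q(\rho)+E_t(\rho).$$

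Since $|y_t-x_t|\le\delta_t$, we have $|E_t|\le C_0(\delta_t+\epsilon)$. The remainder $E_t$ integrates to zero. It is supported in $[\frac7{16},\frac9{16}+\Lambda\epsilon]$, where $q_t\ge c_0$ once $\Lambda\epsilon\le1/32$. So $E_t/q_t$, evaluated at the observed loss, is a martingale difference of norm at most $C_0(\delta_t+\epsilon)$. As $|\phi|\le1$, these remainders contribute at most the first term in the lemma.

The rest of $\operatorname{div}_\theta\mathbb E_\theta\phi$ is $\sum_{t\in S}I_t$, where

$$I_t=\int\phi\cdot\Gamma(G_t,z_t)\,\Pi\,dG,\qquad\Pi=\prod_{s\ne t}p_s(G_s\mid z_s),$$

$$\Gamma(G,z)=\psi(x)\det A\;h(AG),\qquad h(w)=\frac{\dot q(|w|)}{|\mathbb S^{d-1}|\,|w|^{d-1}} .$$

Fix $t\in S$. It suffices to prove $|I_t|\le C\gamma_t^5$.

**Step 2: Writing $\Gamma$ as a tenth derivative.** By Newton's shell theorem, a radial $C_c^\infty$ function with zero integral equals $\Delta h_1$ for some radial $h_1\in C_c^\infty$. Moreover,

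$$\int|w|^{j+2}\Delta h_1=(j+2)(j+d)\int|w|^jh_1\qquad\text{for even }j\ge0.$$

So (10) lets us apply this fact five times, giving $h=\Delta^5h_5$ with $h_5\in C_c^\infty$. Hence $h(AG)=(\nabla_G\cdot A^{-2}\nabla_G)^5[h_5(AG)]$. Since $\psi(x(z))$ has compact support,

$$\Gamma=\sum_{|\beta|=10}\partial_G^\beta\Gamma_\beta,$$

where the $\Gamma_\beta$ are smooth, compactly supported in $(G,z)$, and depend only on $d$.

**Step 3: Moving the derivatives to other rounds.** For $i\le d$, place $(I-P_{tt})^{-1}e_i$ in block $t$ of an otherwise zero vector, and multiply by $I-P$. Call the result $\nu^i$, so that $\nu^i_t=e_i$. Put $\lambda_s^2=\|P_{st}\|_F^2+\|M_{st}\|_F^2$. By (5), $\sum_s\lambda_s^2=\gamma_t$. Since $\|P_{tt}\|\le1/2$,

$$|\nu_s^i|\le2\lambda_s\quad(s\ne t),\qquad|(W\nu^i)_s|\le2\lambda_s\quad(\text{all }s).\tag{11}$$

Let $L_i$ denote differentiation along the constant vector $\nu^i$ in $\mathbb R^{dT}$. For any smooth $\Phi$,

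$$(\partial_{G_i}\Phi)(G_t,z_t)=L_i[\Phi(G_t,z_t)]-(W\nu^i)_t\cdot(\nabla_z\Phi)(G_t,z_t).$$

Apply this identity ten times. It writes $\Gamma(G_t,z_t)$ as a combination of at most $C$ terms $L_{i_1}\cdots L_{i_m}[\widetilde\Gamma(G_t,z_t)]$ with $0\le m\le10$. Each coefficient is at most $C\gamma_t^{(10-m)/2}$ in absolute value, and each $\widetilde\Gamma$ is a $z$-derivative of some $\Gamma_\beta$.

Each $\widetilde\Gamma$ is bounded by $C$ and vanishes unless $G_t$ lies in a ball $\mathcal B$ that depends only on $d$. The support of $\Pi$ meets $\{G_t\in\mathcal B\}$ in a compact set, so integration by parts has no boundary terms. It remains to show

$$\int_{G_t\in\mathcal B}\big|L_{i_1}\cdots L_{i_m}[\phi\,\Pi]\big|\,dG\le C\gamma_t^{m/2}.\tag{12}$$

**Step 4: Proof of (12).** On the standard ball, with $\tau=\sqrt{1+|z|^2}$,

$$x=\frac z{1+\tau},\qquad A=\frac1{\sqrt{1+\tau}}\Big(I-\frac{zz^{\mathsf T}}{(1+\tau)(\tau+\sqrt\tau)}\Big),\qquad\det A=(1+\tau)^{-d/2}\tau^{-1/2}.$$

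Thus $\|A^{-1}\|\le2\tau$, and $\|\partial^\beta A\|\le C\tau^{-1/2-|\beta|}$ for $|\beta|\le10$. Since $\partial_z^\beta w=(\partial^\beta A)A^{-1}w$, all derivatives of orders $1$ to $10$ of $x$, $A$, $\log\det A$, $w$ and $y$ are at most $C$ on the support of (7).

Every derivative $\partial q^\mu$ in $(\mu,\rho)$ of order at most $10$ vanishes wherever $q^\mu$ does, and satisfies $\int(\partial q^\mu)^2/q^\mu\le C_0$. By the chain rule, for $1\le|\beta|\le10$ the derivative $\partial^\beta p_s$ in $(G,z)$ vanishes wherever $p_s$ does, and for every $z$,

$$\int\frac{(\partial^\beta p_s)^2}{p_s}\,dG\le C,\qquad\int\partial^\beta p_s\,dG=0.\tag{13}$$

The equality holds because $p_s(\cdot\mid z)$ is a compactly supported probability density for each $z$.

After division by the volume of $\mathcal B$, the measure $\Pi\,\mathbf 1\{G_t\in\mathcal B\}\,dG$ is the law of the process in which $G_t$ is drawn uniformly from $\mathcal B$. We work under this law. For $B\subseteq\{1,\dots,m\}$, put $L_B=\prod_{j\in B}L_{i_j}$. For nonempty $B$ and $s\ne t$, put

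$$X_s^B=\frac{L_B[p_s(G_s\mid z_s)]}{p_s(G_s\mid z_s)}.$$

By (11) and (13), these are martingale differences with conditional second moments at most $C\lambda_s^{2|B|}$. The product rule gives

$$\frac{L_B\Pi}\Pi=\sum_{\{B_1,\dots,B_l\}}\ \sum_{\substack{s_1,\dots,s_l\ne t\\\text{distinct}}}X_{s_1}^{B_1}\cdots X_{s_l}^{B_l},$$

where the outer sum is over partitions of $B$. Split the inner sum according to the order of the $s_j$ and apply (6). Since $\sum_s\lambda_s^{2|B_j|}\le\gamma_t^{|B_j|}$, we get $\mathbb E|L_B\Pi/\Pi|\le C\gamma_t^{|B|/2}$.

Finally, (11) and the bounds on the derivatives of $x(z)$ give $|L_B\phi|\le C\gamma_t^{|B|/2}$. One more use of the product rule proves (12). ∎

### A.6 Proof of Theorem 6

Take $f(y)=\frac12+c_1|y|^2$, with $c_1>0$ small enough that $f\in\mathcal F_1$. Then $\mathbb E_t\hat g_t=2c_1x_t$. Put

$$\sigma=\eta d/\delta=\Theta(T^{-7/16}),\qquad\beta=(2k+1)\sigma=\Theta(T^{-5/16}),\qquad\tilde z_t=-\eta\sum_{s<t}\hat g_s .$$

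We use a deterministic fact from [5, Lemma 12], which the faulty step does not affect: if $12k\sigma\le1$, then $|A_t\hat g_{t-i}|\le2d/\delta$ for $0\le i\le\min\{k,t-1\}$. The vectors $\tilde z_t$ and $z_t$ differ only in the weights of the last $k$ estimates. Hence, for large $T$, every $z'$ on the segment $[\tilde z_t,\tilde z_{t+1}]$ satisfies $|A_t(z'-z_t)|\le\beta$. By Theorem 1(3), $|x(z')-x_t|\le2D\beta\le r/2$.

Let $\Psi$ be smooth, equal to $|z|^2$ near $0$, and supported in $\{|z|\le r/(2D^2)\}$. On this set $|x(z)|\le r/2$. We have $|\nabla\Psi(z)|\le C|z|$ and $\|\nabla^2\Psi(z)-2I\|\le C|z|^2$. We claim that, for large $T$,

$$\mathbb E_t\Psi(\tilde z_{t+1})-\Psi(\tilde z_t)\ge c\sigma^2-C\eta(|x_t|^2+\beta^2).$$

If $|x_t|>r$, the left side is zero, and the claim follows from $\sigma^2\le\eta$. If $|x_t|\le r$, Lemma 2 shows that the segment lies within $C(|x_t|+\beta)$ of the origin and has length between $c\sigma$ and $C\sigma$. The mean step is $-2c_1\eta x_t$. Taylor's theorem and $\sigma^2\le\eta$ then give the claim.

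Summing over $t$ and using that $\Psi$ is bounded,

$$\mathbb E\sum_t|x_t|^2\ge\frac{c\sigma^2T}\eta-\frac C\eta-\beta^2T\ge cT^{3/4}-CT^{5/8}.$$

The regret is at least $c_1$ times the left side. ∎

### A.7 Proof of Proposition 7

Choosing the weights amounts to making each $z_t$ a prescribed linear combination of $G_1,\dots,G_{t-1}$. Let $n=\lceil T^{2/3}\rceil$; we may assume $2n+1\le T$. Here $|z|\le A(z)^{-1}\le|z|+2$, and $|z_t|\ge T$ implies $|y_t-\operatorname{sign}z_t|\le3/T$.

After round 1, form two registers with values $\pm2^{n+5}TG_1$. Update each register $Z$ for $n$ rounds, by setting $z_t=Z$ and then replacing $Z$ by $Z+G_t/2$. On all remaining rounds, let $z_t$ be the sum of the two registers. These are prescribed linear combinations.

The losses lie in $[\frac14,\frac34]$. So $|G_1|\ge1/4$, and an update changes $Z$ by at most $|Z|/2$ whenever $|Z|\ge6$. Each register therefore keeps its sign $s$ and satisfies $|Z|\ge8T$ throughout. Each update changes $\log|Z|$ by

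$$\log\big(1+\tfrac12(\xi_t+s\theta)su_t\big)+O(1/T).$$

Given round 1, the leading terms are independent and bounded. Their mean is $m(s\theta)$, where $m(a)=\frac12\mathbb E\log(1-(\xi+a)^2/4)$, and $m'\le-1/16$ on $[-\frac18,\frac18]$.

By Hoeffding's inequality, the register of sign $-\operatorname{sign}\theta$ ends with at least twice the magnitude of the other, except with probability $C_0e^{-c_0n\theta^2}$. When it does, all remaining plays are within $3/T$ of the optimal endpoint. The expected regret is therefore at most

$$C_0\big(n+T|\theta|e^{-c_0n\theta^2}\big)\le C_0\big(n+T/\sqrt n\big)\le C_0T^{2/3}.\qquad∎$$
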